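# Community Detection without Edge Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network representation model of Dong, Zhou, Nakada, Li and Zhang, each of the $d=\binom v2$ edges of a network has an embedding in $\mathbb R^r$, the noise variances are unknown, and node communities are defined by the lengths of the embeddings. We ask whether the embedding must be learned in order to find the communities. It need not be once $r\gg\sqrt v$. Learning the embedding requires at least order $d$ subjects. For two balanced communities, incoherent embeddings and $r\le v$, we show that the minimax sample complexity of community detection is, up to constants,
$$
d\cdot\max\big\{\min(1,\sqrt v/r),\ r^{-2/k}\big\}.
$$
Here $k\ge2$ is an explicit integer determined by the condition number and the contrast between communities. The formula holds at every contrast except those at which $k$ jumps. A polynomial-time procedure succeeds with order $d\min\{1,(v/r^2)^{1/k}\}$ subjects, and a low-degree lower bound matches this up to logarithmic factors. The two thresholds separate exactly when $k\ge3$ and $r\gg\sqrt v$.

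## 1 Introduction

A population of networks on a common node set can be summarized by attaching a short vector to each edge. Dong et al. (2025) formalize this as a factor model with heteroskedastic noise. They measure the similarity of two nodes by the squared length of the vector on the edge joining them, and define communities as blocks of the resulting similarity matrix. Their procedure first learns the embedding, by contrastive learning with adaptive masks, and then clusters the nodes.

Our question is whether the first step is necessary. An embedding has $dr$ parameters, whereas a partition into two groups has $v$ bits. The distinction matters in brain connectivity studies, where edges outnumber subjects. The autism data analyzed by Dong et al., for instance, have $6670$ edges and $786$ subjects. There is, however, good reason to suspect that the embedding cannot be bypassed. The mean network in this model is zero, and the variance of an edge is its similarity plus an unknown noise variance. Similarities are identified only because they complete the diagonal of a low-rank matrix.

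Existing methods carry out that completion by estimating the principal subspace. Examples include HeteroPCA (Zhang et al., 2022), its entrywise analysis (Yan et al., 2024), and contrastive learning with fixed or adaptive masks (Ji et al., 2023; Dong et al., 2025). When the signal eigenvalues and noise variances are of constant order, subspace estimation requires $n\gtrsim d$ subjects. Methods for multilayer block models, such as that of Lei and Lin (2023), address a different situation, in which the expected layers themselves are block matrices.

Another line of work estimates a functional from too few samples to estimate the underlying parameter. The closest to ours is by Kong and Valiant (2017, 2018). They estimate covariance spectra and regression noise levels by combining unbiased moment estimates with polynomial approximation, and the second paper also gives lower bounds. Our similarity estimator adapts their idea. The duality between approximation and moment matching is used by Lepski et al. (1999) and Wu and Yang (2016). Related lower bounds for quantum spectra and matrix sketches appear in Fanizza et al. (2026) and Yang (2026). These works concern a scalar or a spectrum. Our target is a partition, and its complexity is not obtained by taking a union bound over scalar problems.

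This article makes four contributions. First, we give a polynomial-time procedure that finds the communities at sample sizes where no estimator captures a constant fraction of the embedding. Second, we reduce the sample size further by showing that second-order statistics leave only a bounded number of candidate partitions. Third, we prove a minimax lower bound that matches this procedure with no logarithmic loss. Finally, we prove that low-degree polynomials cannot substantially improve on the first procedure.

We use the following notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $\Delta(A)$ is $A$ with its diagonal set to zero. We write $\wedge$ and $\vee$ for minimum and maximum, and TV for total variation distance. The constants $c,C$, and those implicit in $\lesssim$, depend only on the fixed parameters $\kappa,\beta,\sigma,\mu$ introduced below. A subscript marks any further dependence. All results are for sufficiently large $v$, uniformly in $r$.

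Section 2 describes the model and the procedures. Section 3 states the upper and lower bounds. Section 4 compares them with embedding estimation and with homoskedastic noise. All proofs are in the Supplementary Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

Let $\mathcal E$ be the set of $d=v(v-1)/2$ pairs of nodes. We observe $X=(x_1,\dots,x_n)$, where
$$
x_i=Qz_i+\xi_i\in\mathbb R^{\mathcal E},\qquad z_i\sim N(0,I_r),\qquad \xi_i\sim N(0,\Sigma).
$$
All $z_i$ and $\xi_i$ are independent, and $\Sigma$ is an unknown diagonal matrix. The row $q_e$ of $Q$ is the embedding of edge $e$. Put $L=QQ^\top$, and call $S_e=\|q_e\|^2=L_{ee}$ the similarity on $e$.

For a labeling $g\in\{\pm1\}^v$ and an edge $e=\{u,u'\}$, write $g_e=g_ug_{u'}$. We study the two-community case of model (4.3) of Dong et al. (2025):
$$
S_e=a\ \text{ if } g_e=1,\qquad S_e=b\ \text{ if } g_e=-1. \tag{2.1}
$$
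The labeling belongs to the nearly balanced set $\mathcal G=\{g:|\sum_ug_u|\le v^{3/4}\}$. The loss is the proportion of misclassified nodes, up to a global sign:
$$
\ell(\hat g,g)=\tfrac12\big(1-|\langle\hat g,g\rangle|/v\big).
$$
The procedures use $r$, an interval $[1,\kappa]$ containing the eigenvalues of $Q^\top Q$, and a lower bound $\beta>1$ on the contrast $a/b$.

### 2.2 Polynomial estimation of the similarities

Deleting the diagonal of a sample covariance matrix removes $\Sigma$ from its expectation, but it also removes $S$. The diagonals of $L^2,L^3,\dots$ survive almost unchanged. We therefore approximate $L$ by a combination of its higher powers.

Let $T_j$ be the Chebyshev polynomial of degree $j$. Set $\varepsilon_j=1/T_{j-1}\big(\frac{\kappa+1}{\kappa-1}\big)$, $\beta_1=\infty$, and
$$
\beta_j=\frac{1+\varepsilon_j}{1-\varepsilon_j}
=\left\{\frac{(\sqrt\kappa+1)^{j-1}+(\sqrt\kappa-1)^{j-1}}{(\sqrt\kappa+1)^{j-1}-(\sqrt\kappa-1)^{j-1}}\right\}^2,\qquad j\ge2.
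$$
These numbers decrease from $\beta_2=\kappa$ to $1$. Throughout, **$k$ is the smallest integer with $\beta_k<\beta$**. Define
$$
h(x)=1-\varepsilon_kT_{k-1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).
$$
Since $h(0)=0$, we can write $xh(x)=\sum_{j=2}^kh_jx^j$.

Split the subjects into $k+2$ batches of size $\lfloor n/(k+2)\rfloor$. Let $N_j$ be the sample second-moment matrix of batch $j$ with its diagonal deleted. Each $N_j$ has mean $N=\Delta(L)$. Our estimator and its population counterpart are
$$
\hat S_e=\sum_{j=2}^kh_j(N_1\cdots N_j)_{ee},\qquad
\bar S_e=\{Lh(L)\}_{ee}=q_e^\top h(Q^\top Q)q_e .
$$
Because $|h-1|\le\varepsilon_k$ on $[1,\kappa]$,
$$
(1-\varepsilon_k)S_e\le\bar S_e\le(1+\varepsilon_k)S_e. \tag{2.2}
$$
This bias does not vanish. But as $\beta>\beta_k$, every within-community value of $\bar S$ still exceeds every between-community value.

### 2.3 Two clustering procedures

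The first procedure uses a semidefinite relaxation, analyzed by the method of Guédon and Vershynin (2016). Let
$$
\mathcal Z=\{Z\in\mathbb R^{v\times v}:Z\succeq0,\ Z_{uu}=1\text{ for all }u,\ \mathbf 1^\top Z\mathbf 1\le v^{3/2}\},
$$
and write $Z_e=Z_{uu'}$ for $e=\{u,u'\}$.

**Algorithm 1** (polynomial time, with tuning constant $C_0\ge1$).

1. If $n<C_0d$, set $\hat y=\hat S$. Otherwise let $\hat y$ be the diagonal of the rank-$r$ truncated singular value decomposition of $\Delta(XX^\top/n)$.
2. Maximize $\sum_e\hat y_eZ_e$ over $\mathcal Z$ to additive accuracy $1/v$, obtaining $\hat Z$.
3. Draw a node $u$ uniformly and return $\hat g_{u'}=\operatorname{sign}(\hat Z_{uu'})$, breaking ties arbitrarily.

The second procedure screens the labelings before using $\hat S$. For $\tau,\tau'\in\mathcal G$, put $F=\operatorname{diag}(\tau_e-\tau'_e)_{e\in\mathcal E}$ and
$$
\rho(\tau,\tau')=\|Q^\top FQ\|_F^2,\qquad
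\hat\rho(\tau,\tau')=\operatorname{tr}(FN_{k+1}FN_{k+2}).
$$

**Algorithm 2** (exponential time, with tuning constants $C_0\ge 1$ and $\zeta>0$).

1. If $n\ge C_0d$, return the output of Algorithm 1.
2. Otherwise, greedily construct an inclusion-maximal set $\mathcal T\subset\mathcal G$ whose distinct members satisfy $\hat\rho(\tau,\tau')>\zeta r$.
3. Return a maximizer of $\sum_e\tau_e\hat S_e$ over $\tau\in\mathcal T$.

## 3 Theoretical Guarantees

Fix $\kappa>1$, $\beta>1$, $\sigma>0$ and $\mu\ge2000\kappa^4$. We use three conditions.

**Assumption 3.1.** We have $1\le r\le v$, the eigenvalues of $Q^\top Q$ lie in $[1,\kappa]$, and $\|\Sigma\|\le\sigma^2$.

**Assumption 3.2.** Equation (2.1) holds with $g\in\mathcal G$ and $a\ge\beta b$.

**Assumption 3.3.** $\sum_{e,e'}\langle q_e,q_{e'}\rangle^4\le\mu r^2/d^2$.

Assumption 3.1 is the scaling of Dong et al. (2025), whose incoherence condition (their Assumption 3.3) also implies $r\le v$. At least a third of the edges lie within communities, and $r\le\operatorname{tr}L\le\kappa r$. Hence
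$$
r/d\le a\le3\kappa r/d. \tag{3.1}
$$
Assumption 3.3 is an averaged form of the joint incoherence condition of Candès and Recht (2009). Its right side has the order obtained when the $q_e$ point in independent uniform directions. Among our upper bounds, only Theorem 3.3 uses it.

The two relevant sample sizes are
$$
n_{\rm stat}=d\left\{\Big(1\wedge\frac{\sqrt v}{r}\Big)\vee r^{-2/k}\right\},\qquad
n_{\rm alg}=d\left\{1\wedge\Big(\frac v{r^2}\Big)^{1/k}\right\}.
$$

### 3.1 Upper bounds

We first control linear statistics of $\hat S$. This result needs no block structure.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $n\ge v$. For any fixed family $\mathcal F\subset[-1,1]^{\mathcal E}$ with $1\le|\mathcal F|\le4^v$,*
$$
\mathbb E\max_{f\in\mathcal F}|\langle f,\hat S-\bar S\rangle|
\lesssim\sqrt{\log(2|\mathcal F|)}\,(1+d/n)^{k/2}+r\max_eS_e .
$$

The total similarity is of order $r$. Comparing it with this bound, over all cuts of the node set, leads to $n_{\rm alg}$.

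**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold. For every $\delta>0$ there are $C_0$ and $C_\delta$ such that Algorithm 1 satisfies $\mathbb E\ell(\hat g,g)\le\delta$ whenever $n\ge C_\delta n_{\rm alg}$.*

**Theorem 3.3.** *Suppose Assumptions 3.1 to 3.3 hold. For every $\delta>0$ there are $C_0$, $\zeta$ and $C_\delta$ such that Algorithm 2 satisfies $\mathbb E\ell(\hat g,g)\le\delta$ whenever $n\ge C_\delta n_{\rm stat}$.*

The two terms of $n_{\rm stat}$ correspond to the two stages of Algorithm 2. Screening searches over exponentially many labelings, but uses only a statistic of order two. Selection uses a statistic of order $k$, but compares only a bounded number of candidates.

### 3.2 Lower bounds

From now on, suppose that $\beta$ is not one of the jump points $\beta_j$, so that $\beta_k<\beta<\beta_{k-1}$. Both terms of $n_{\rm stat}$ are then necessary.

**Theorem 3.4.** *Let $\mathcal R_n=\inf_{\hat g}\sup\mathbb E\ell(\hat g,g)$, with the supremum over all $(Q,\Sigma,g)$ satisfying Assumptions 3.1 to 3.3.*

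1. *For every $\delta>0$, if $n\le c_\delta d(1\wedge\sqrt v/r)$, then $\mathcal R_n\ge1/2-\delta$.*
2. *If $n\le cdr^{-2/k}$, then $\mathcal R_n\ge1/5$.*

Thus, for every fixed $\delta<1/5$, the smallest $n$ with $\mathcal R_n\le\delta$ is of order $n_{\rm stat}$.

The least favorable instances use two spectra that differ in their sums but agree in the next $k-2$ power sums.

**Lemma 3.1.** *There are finite multisets $\Theta_+\ne\emptyset$ and $\Theta_-$ in $(1,\kappa)$ such that*
$$
\sum_{\theta\in\Theta_+}\theta\ge\beta\sum_{\theta\in\Theta_-}\theta,\qquad
\sum_{\theta\in\Theta_+}\theta^j=\sum_{\theta\in\Theta_-}\theta^j\quad(2\le j<k).
$$

Let $R=|\Theta_+|+|\Theta_-|$ and $\theta_0=(1+\kappa)/2$. A *design* is a nonnegative matrix $W$ with rows indexed by $\mathcal E$, at most $2v$ columns, and $W_{ej}^2\le4\kappa/d$. It generates the parameters
$$
Q_{ej}=s_{ej}W_{ej},\qquad \Sigma=\sigma^2I-\operatorname{diag}(S), \tag{3.2}
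$$
where the $s_{ej}$ are independent uniform signs. Every edge then has marginal law $N(0,\sigma^2)$.

Define a prior $\Pi$ by drawing $g$ uniformly from $\{\pm1\}^v$ and using the following design $W(g)$. For each member $\theta$ of $\Theta_\pm$, include $\lfloor r/R\rfloor$ columns equal to $\sqrt{2\theta/d}\,\mathbf 1\{g_e=\pm1\}$. Complete the design to $r$ columns with copies of $\sqrt{2\theta_0/d}\,\mathbf 1\{g_e=1\}$. Appendix B.4 shows that Assumptions 3.1 to 3.3 hold with $\Pi$-probability $1-o(1)$.

**Theorem 3.5.** *Under $\Pi$, every polynomial $f$ of degree at most $D\ge1$ in the entries of $X$ satisfies*
$$
\mathbb E\{f(X)-g_1g_2\}^2\ge1-CD^C\,n/n_{\rm alg}.
$$

The zero polynomial has error $1$. So polynomials of polylogarithmic degree cannot tell whether two nodes share a community until $n$ is within a polylogarithmic factor of $n_{\rm alg}$. If $n\le v^{-\epsilon}n_{\rm alg}$, the failure extends to degree $v^{c\epsilon}$. Informally, under $\Pi$ the second-order statistics carry a quartic signal in $g$, as in tensor PCA (Richard and Montanari, 2014), and a comparable quadratic signal appears only at order $k$.

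Table 1 illustrates the resulting staircase.

| Contrast $\beta$ | $k$ | $n_{\rm stat}$ | $n_{\rm alg}$ |
|---|---|---|---|
| $(9,\infty)$ | 2 | $v^{3/2}$ | $v^{3/2}$ |
| $(25/9,\ 9)$ | 3 | $v^{3/2}$ | $v^{5/3}$ |
| $(81/49,\ 25/9)$ | 4 | $v^{3/2}$ | $v^{7/4}$ |
| $(289/225,\ 81/49)$ | 5 | $v^{8/5}$ | $v^{9/5}$ |

*Table 1. Orders of the two thresholds for $r=v$ and $\kappa=9$. Learning the embedding requires order $v^2$ subjects in every row.*

We note three limits of these results. Theorem 3.5 is evidence of computational hardness, not a bound for all efficient algorithms, and such evidence can fail in other models (Jia and Vijayaraghavan, 2026). Without Assumption 3.3, we show only that the minimax sample size lies between $n_{\rm stat}$ and $n_{\rm alg}$, which is sharp when $k=2$ or $r\lesssim\sqrt v$. Finally, the constants are not optimized, and we make no claim about numerical performance.

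## 4 Comparison with Embedding Estimation and Homoskedastic Noise

Theorem 4.3 of Dong et al. (2025) gives a much smaller clustering error than a fixed $\delta$, but requires $\|\hat Q\hat Q^\top-L\|_F=o(a)$. With their rate $\sqrt{rd/n}$ and (3.1), this means $n\gg d^3/r$. Estimating the embedding first can already give a small clustering error when $n\gg d$, as the second branch of Algorithm 1 shows. No analysis that relies on an accurate embedding can go further.

**Theorem 4.1.** *Under $\Pi$, every estimator $\hat U\in\mathbb R^{d\times r}$ with orthonormal columns, even one that is given $g$, satisfies*
$$
r^{-1}\,\mathbb E\|\hat U^\top Q\|_F^2\lesssim(n+r)/d .
$$

Recall that $\|Q\|_F^2\ge r$ under Assumption 3.1. When $r\gg\sqrt v$ and $n_{\rm alg}\ll n\ll d$, almost all nodes can therefore be classified in polynomial time, while every estimated subspace misses almost all of the embedding.

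The staircase is caused by the unknown noise variances.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold and $\Sigma$ is an unknown multiple of the identity. For every $\delta>0$, a polynomial-time estimator has risk at most $\delta$ whenever $n\ge C_\delta dv/r^2$.*

For $r=v$, order $v$ subjects thus suffice at every contrast. The noise variances in (3.2) differ from $\sigma^2$ by only $O(1/v)$, yet they raise the requirement to the values in Table 1.

## References

Arora, S., Barak, B. and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21.

Candès, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.* 9.

Dong, Z., Zhou, X., Nakada, R., Li, L. and Zhang, L. (2025). Contrastive network representation learning. arXiv:2509.11316.

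Fanizza, M., O'Donnell, R. and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Ji, W., Deng, Z., Nakada, R., Zou, J. and Zhang, L. (2023). The power of contrast for feature learning: a theoretical analysis. *J. Mach. Learn. Res.* 24.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*; arXiv:1805.01626.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

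Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Yan, Y., Chen, Y. and Fan, J. (2024). Inference for heteroskedastic PCA with missing data. *Ann. Statist.* 52.

Yang, L. F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.

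Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

# Supplementary Appendix

Appendix A records known tools. Appendices B and C prove the results of Sections 3 and 4.

## A Auxiliary Lemmas

### A.1 Lemmas related to concentration and relaxation

**Lemma A.1** (consequences of Theorems 6.2.1 and 4.7.1 in Vershynin, 2018). *Let $M$ be the sample second-moment matrix of $m$ independent $N(0,\Gamma)$ vectors in $\mathbb R^d$, with $\|\Gamma\|\lesssim1$. For fixed matrices $B,B_1,\dots,B_J$ with $\log(2J)\lesssim m$,*
$$
\mathbb E\langle M-\Gamma,B\rangle^2\lesssim\frac{\|B\|_F^2}m,\qquad
\mathbb E\max_i|\langle M-\Gamma,B_i\rangle|\lesssim\sqrt{\frac{\log(2J)}m}\max_i\|B_i\|_F .
$$
*If $m\ge d$, then $\mathbb E\|M-\Gamma\|\lesssim\sqrt{d/m}$.*

The first two bounds also hold for $\Delta(M-\Gamma)$, since $\Delta$ is an orthogonal projection.

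For $y\in\mathbb R^{\mathcal E}$, define
$$
\|y\|_\square=\max_{\tau,\tau'\in\{\pm1\}^v}\Big|\sum_{e=\{u,u'\}}y_e\frac{\tau_u\tau'_{u'}+\tau_{u'}\tau'_u}2\Big|.
$$

**Lemma A.2** (Grothendieck's inequality; Theorem 3.5.1 in Vershynin, 2018). *If $Z\succeq0$ has unit diagonal, then $|\sum_ey_eZ_e|\le2\|y\|_\square$.*

### A.2 Lemmas related to Hermite expansions and cumulants

Define the Hermite polynomials by $e^{\langle t,z\rangle-\|t\|^2/2}=\sum_\alpha H_\alpha(z)t^\alpha/\alpha!$. For a power series $f=\sum_\alpha f_\alpha t^\alpha/\alpha!$, put $\|f\|_H^2=\sum_\alpha f_\alpha^2/\alpha!$, and let $[f]_p$ be its homogeneous part of degree $p$. The following facts are classical. See Kunisky et al. (2019) for Hermite expansions of likelihood ratios.

**Lemma A.3.**

1. *For a standard Gaussian vector $G$, the map $\varphi\mapsto\mathbb E[\varphi(G)e^{\langle t,G\rangle-\|t\|^2/2}]$ is an isometry from Gaussian $L^2$ to $\|\cdot\|_H$.*
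2. *If $f(t)=\langle A,t^{\otimes p}\rangle$, then $\|f\|_H^2\le p!\|A\|_F^2$, with equality for symmetric $A$. Hence homogeneous polynomials whose degrees sum to $p$ satisfy $\|f_1\cdots f_J\|_H\le J^{p/2}\prod_j\|f_j\|_H$.*
3. *(Mehler's formula.) For $|\lambda|<1$ and $z,z'\in\mathbb R^n$, with absolute and locally uniform convergence,*
$$
\sum_\alpha\lambda^{|\alpha|}\frac{H_\alpha(z)H_\alpha(z')}{\alpha!}
=(1-\lambda^2)^{-n/2}\exp\frac{2\lambda\langle z,z'\rangle-\lambda^2(\|z\|^2+\|z'\|^2)}{2(1-\lambda^2)} .
$$

The product bound in part 2 uses that a multinomial coefficient is at most $J^p$.

**Lemma A.4.** *Joint cumulants are multilinear and additive over independent random vectors. A cumulant of order at least two vanishes if one argument is constant. A cumulant of $j$ variables bounded by one is at most $j^{2j}$ in absolute value. Moreover (Brillinger, 1969), with $\pi$ ranging over partitions of the index set,*
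$$
\operatorname{cum}(Y_1,\dots,Y_m)=\sum_\pi\operatorname{cum}\big(\operatorname{cum}(Y_i:i\in B\mid g):B\in\pi\big).
$$

**Lemma A.5** (Theorem 2.2 in Schramm and Wein, 2022). *Let $(x,Y)$ have all moments finite, and let $G$ be an independent standard Gaussian vector. Define the formal series $\mathcal K(t)=\mathbb E[xe^{\langle t,Y\rangle}]/\mathbb E[e^{\langle t,Y\rangle}]$. If $\deg f\le D$, then*
$$
\mathbb E\{f(Y+G)-x\}^2\ge\mathbb Ex^2-\sum_{p\le D}\|[\mathcal K]_p\|_H^2 .
$$

The original statement takes $x$ to be a function of $Y$, so we include the argument for a general joint law. Put $\bar f(y)=\mathbb Ef(Y+y)$. Taylor's formula gives $\mathbb E[xf(Y+y)]=\mathcal K(\partial)\bar f(y)$. By Parseval's identity and Jensen's inequality,
$$
\sum_\alpha\{\mathbb E\partial^\alpha\bar f(G)\}^2/\alpha!=\mathbb E\bar f(G)^2\le\mathbb Ef(Y+G)^2 .
$$
Cauchy–Schwarz now gives $(\mathbb E[xf])^2\le\mathbb E[f^2]\sum_{p\le D}\|[\mathcal K]_p\|_H^2$. Expanding the square proves the lemma.

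## B Proofs for Section 3

Supporting lemmas are stated where they are needed and proved in Section B.6. Write $\gamma=1+d/n$. Note that $n_{\rm alg}\ge n_{\rm stat}\ge d/\sqrt v\gg v$.

### B.1 Proof of Theorem 3.1

We have $\|N\|\le\kappa$, since $N$ is the difference of two positive semidefinite matrices of norm at most $\kappa$. Applying Lemma A.1 to each entry of $(N_j-N)B$ gives, for fixed $B$,
$$
\mathbb E\|N_jB\|_F^2\lesssim\gamma\|B\|_F^2 .
$$
By independence and induction, starting from $\|I\|_F^2=d$,
$$
\mathbb E\|N_{i+1}\cdots N_j\|_F^2\lesssim d\gamma^{j-i}. \tag{B.1}
$$

For $f\in\mathcal F$, put $F=\operatorname{diag}(f)$. Telescoping gives
$$
\operatorname{tr}\{F(N_1\cdots N_j-N^j)\}=\sum_{i=1}^j\operatorname{tr}\{(N_i-N)N_{i+1}\cdots N_jFN^{i-1}\}.
$$
Condition on the batches after $i$. The matrix multiplying $N_i-N$ has Frobenius norm at most $\kappa^{i-1}\|N_{i+1}\cdots N_j\|_F$, for every $f$. By Lemma A.1 and (B.1), the expected maximum absolute value of the $i$th term is at most
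$$
C\sqrt{\log(2|\mathcal F|)/n}\;\sqrt d\,\gamma^{(j-i)/2}\lesssim\sqrt{\log(2|\mathcal F|)}\,\gamma^{k/2}.
$$

It remains to replace $N^j$ by $L^j$. Let $A=\operatorname{diag}(S)$, so that $N=L-A$. Both $L$ and $A$ have spectral norm at most $\kappa$ and nuclear norm at most $\kappa r$. For $j\ge2$, each word in $(L-A)^j-L^j$ contains a factor $A$ and at least one further factor. Bound that further factor in nuclear norm and all others in spectral norm. This gives $\|N^j-L^j\|_*\lesssim r\max_eS_e$. Summing over $j$ with coefficients $h_j$ completes the proof. ∎

### B.2 Proof of Theorem 3.2

Say that $y\in\mathbb R^{\mathcal E}$ *separates* $g$ if, for some $|t|\le a$ and a constant $\eta>0$, we have $g_e(y_e-t)\ge\eta a$ for all $e$. The vector $S$ separates $g$ with $2\eta=1-1/\beta$. By (2.2), so does $\bar S$, with $2\eta=(1-\varepsilon_k)(1-\beta_k/\beta)$.

**Lemma B.1.** *Suppose Assumptions 3.1 and 3.2 hold and $y$ separates $g$.*

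1. *Applied to any $Z\in\mathcal Z$, Step 3 of Algorithm 1 has expected loss $\lesssim r^{-1}\{\sum_ey_e(g_e-Z_e)\}_++v^{-1/2}$.*
2. *Applied to any input $\hat y$, Steps 2 and 3 have risk $\lesssim r^{-1}\mathbb E\|\hat y-y\|_\square+v^{-1/2}$.*

First suppose that $n\ge C_0d$. Let $M=XX^\top/n$, and let $\hat L$ be the rank-$r$ truncation of $\Delta(M)$. Then
$$
\|\hat L-L\|\le2\|\Delta(M)-L\|\le4\|M-L-\Sigma\|+2a,
$$
and $\|\hat y-S\|_\square\le\|\hat L-L\|_*\le2r\|\hat L-L\|$. By Lemmas A.1 and B.1, the risk is $\lesssim C_0^{-1/2}+v^{-1/2}$. Fix $C_0$ so that this is at most $\delta$.

Now suppose that $n<C_0d$. Apply Theorem 3.1 to the family defining $\|\cdot\|_\square$, and Lemma B.1 with $y=\bar S$. The risk is $\lesssim\sqrt v\gamma^{k/2}/r+v^{-1/2}$. If $C_\delta\ge C_0$, then $C_\delta n_{\rm alg}\le n<C_0d$ forces $n_{\rm alg}<d$. Therefore
$$
\gamma\le(1+C_0)\frac dn\le\frac{1+C_0}{C_\delta}\Big(\frac{r^2}v\Big)^{1/k}.
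$$
Taking $C_\delta$ large completes the proof. ∎

### B.3 Proof of Theorem 3.3

Choose $C_0$ as above and take $C_\delta\ge C_0$. Only the case $n<C_0d$ remains. In that case $n_{\rm stat}<d$, and
$$
\gamma\le\frac{1+C_0}{C_\delta}\Big(\frac r{\sqrt v}\wedge r^{2/k}\Big). \tag{B.2}
$$

First, we control $\hat\rho$. Since $\rho=\operatorname{tr}(FLFL)$,
$$
\hat\rho-\rho=\langle N_{k+1}-N,FN_{k+2}F\rangle+\langle N_{k+2}-N,FNF\rangle-\sum_eF_{ee}^2S_e^2 .
$$
There are at most $4^v$ matrices $F$, each of norm at most $2$. Lemma A.1, (B.1) and (3.1) give $\mathbb E\max|\hat\rho-\rho|\lesssim\sqrt v\gamma+r^2/d$. The event $\Omega=\{\max|\hat\rho-\rho|\le\zeta r/2\}$ therefore satisfies
$$
\mathbb P(\Omega^c)\lesssim\zeta^{-1}(\sqrt v\gamma/r+1/v).
$$

Second, we bound $|\mathcal T|$ on $\Omega$. The argument is in the spirit of subspace enumeration (Arora et al., 2010). Let $L\circ L$ be the entrywise square of $L$. By Assumption 3.3, its Frobenius norm is at most $\sqrt\mu\,r/d$. Let $P$ project onto its eigenvectors with eigenvalue above $\zeta r/(16d)$. Then $\operatorname{rank}P\le256\mu/\zeta^2$.

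For distinct $\tau,\tau'\in\mathcal T$, the vector $f=(\tau_e-\tau'_e)_e$ has $\|f\|^2\le4d$. Hence
$$
\frac{\zeta r}2<\rho(\tau,\tau')=f^\top(L\circ L)f\le\frac{\sqrt\mu\,r}d\|Pf\|^2+\frac{\zeta r}4 .
$$
The points $P(\tau_e)_e/\sqrt d$ thus lie in a unit ball of bounded dimension and have squared distances at least $\zeta/(4\sqrt\mu)$. A volume comparison gives $|\mathcal T|\le C_\zeta$.

Third, we show that $\mathcal T$ contains a good candidate. By maximality, on $\Omega$ some $\tau^*\in\mathcal T$ has $\rho(g,\tau^*)\le3\zeta r/2$. With $F=\operatorname{diag}(g_e-\tau^*_e)$,
$$
\sum_e\bar S_e(g_e-\tau_e^*)=\langle Q^\top FQ,h(Q^\top Q)\rangle\le\sqrt{3\zeta r/2}\cdot2\sqrt r\le3\sqrt\zeta\,r .
$$
Since $\hat g$ maximizes the empirical criterion over $\mathcal T$,
$$
\sum_e\bar S_e(g_e-\hat g_e)\le3\sqrt\zeta\,r+2\max_{\tau\in\mathcal T}\Big|\sum_e\tau_e(\hat S_e-\bar S_e)\Big|.
$$

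Both $\mathcal T$ and $\Omega$ are independent of $\hat S$, so Theorem 3.1 applies conditionally. Use Lemma B.1(1) with $Z=\hat g\hat g^\top$, whose rounding is $\pm\hat g$. We obtain
$$
\mathbb E\ell(\hat g,g)\le C\sqrt\zeta+C_\zeta\Big(\frac{\sqrt v\,\gamma}r+\frac{\gamma^{k/2}}r+\frac1{\sqrt v}\Big).
$$
Choose $\zeta$ small, and then $C_\delta$ large in (B.2). ∎

### B.4 Proof of Theorem 3.4

**Lemma B.2.** *Suppose a design has $r\le v$ columns whose squared norms lie in a fixed compact subset of $(1,\kappa)$. Then (3.2) satisfies Assumptions 3.1 and 3.3 with probability $1-o(1)$.*

Under $\Pi$, we have $g\in\mathcal G$ with probability $1-o(1)$. For such $g$, a fraction $1/2+o(1)$ of the edges lie within communities, so Lemma B.2 applies to $W(g)$. Assumption 3.2 follows from Lemma 3.1. Thus $\mathcal R_n$ is at least the Bayes risk under $\Pi$, minus $o(1)$. Since $\mathcal R_n$ is nonincreasing in $n$, we may assume $n\ge v$.

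Let $P_W$ be the law of $X$ under (3.2), averaged over the signs. Write
$$
X=\sum_jQ_{\cdot j}z^{(j)\top}+\Xi,
$$
where the score vectors $z^{(j)}$ are independent $N(0,I_n)$ and $\Xi$ is the noise.

We replace the scores by bounded vectors with the same covariance. For $z\sim N(0,I_n)$, chi-square tail bounds give
$$
m_0:=\mathbb E\big[\|z\|^2\mid\|z\|^2\le2n\big]\in[n(1-Ce^{-cn}),\,n].
$$
Mix this conditional law with the uniform law on the sphere of radius $\sqrt{2n}$, giving the latter weight $(n-m_0)/(2n-m_0)$. The mixture is rotation invariant, is supported on $\|z\|^2\le2n$, and has covariance $I_n$. It is within $Ce^{-cn}$ of $N(0,I_n)$ in total variation. Let $\tilde P_W$ be the law of $X$ with these scores. Then $\mathrm{TV}(P_W,\tilde P_W)\lesssim ve^{-cn}=o(1)$.

**Lemma B.3.** *Let $n\le cd$. Suppose two designs $W,W'$ coincide after at most $2R$ columns are deleted from each.*

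1. *We have $\mathrm{TV}(\tilde P_W,\tilde P_{W'})\lesssim n/d$.*
2. *If the deleted columns are $(\sqrt\theta w)_{\theta\in\Theta_+}$ and $(\sqrt\theta w)_{\theta\in\Theta_-}$ for one vector $w$, the distance is $\lesssim(n/d)^{k/2}$.*
3. *If one column is deleted from each, and the two differ only on edges incident to one node, the distance is $\lesssim n/(d\sqrt v)$.*

*Part 1.* Let $g^{(u)}$ be $g$ with node $u$ flipped. Changing one column at a time and using Lemma B.3(3),
$$
\omega_0:=\max_{g,u}\mathrm{TV}(P_{W(g)},P_{W(g^{(u)})})\le\frac{Crn}{d\sqrt v}+o(1)\le Cc_\delta+o(1).
$$
For $u\ne u'$, pairing $g$ with $g^{(u)}$ shows that $\mathbb E[\hat g_u\hat g_{u'}g_ug_{u'}]\le\omega_0$ for every estimator. Hence $\mathbb E\langle\hat g,g\rangle^2/v^2\le1/v+\omega_0$. The Bayes risk is at least $(1-\sqrt{1/v+\omega_0})/2$, which proves part 1.

*Part 2.* Choose $g,g'$ so that each of the four values of $(g_u,g'_u)$ occurs $v/4+O(1)$ times. Then $g,g'\in\mathcal G$ and $\ell(g,g')=1/2-o(1)$. For $s,t\in\{+,-\}$, the class $A_{st}=\{e:g_e=s,\ g'_e=t\}$ has $d/4+O(v)$ edges.

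Call the columns $(\sqrt{4\theta/d}\,\mathbf 1_A)_{\theta\in\Theta}$ a copy of $\Theta$ on $A$. On each $A_{st}$, let $W$ have $\lfloor r/(2R)\rfloor$ copies of $\Theta_s$, and let $W'$ have the same number of copies of $\Theta_t$. Complete both designs to $r$ columns, using $\sqrt{2\theta_0/d}\,\mathbf 1\{g_e=1\}$ for $W$ and $\sqrt{2\theta_0/d}\,\mathbf 1\{g'_e=1\}$ for $W'$. Then $W$ satisfies Assumption 3.2 with labeling $g$, and $W'$ satisfies it with $g'$. Lemma B.2 applies to both.

We can turn $W$ into $W'$ by at most $r$ exchanges covered by Lemma B.3(2), followed by one covered by Lemma B.3(1). Each intermediate design has at most $2r$ columns. Therefore
$$
\mathrm{TV}(P_W,P_{W'})\le Cr(n/d)^{k/2}+Cn/d+o(1)\le1/10
$$
when $n\le cdr^{-2/k}$. Since $\ell$ satisfies the triangle inequality, the average of the two Bayes risks is at least $\frac12\cdot\frac9{10}\,\ell(g,g')$. Hence $\mathcal R_n\ge9/40-o(1)\ge1/5$. ∎

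### B.5 Proof of Theorem 3.5

Divide the data and the loadings by $\sigma$. This rescales every $\theta$ by a constant and preserves the identities of Lemma 3.1. Given $Q$, the columns of $X$ are now $N(0,I+N)$, and $N\succeq-I/2$. We may thus write $\sqrt2X=Y+G$, where $G$ is independent standard Gaussian noise and, given $(Q,g)$, the columns of $Y$ are independent $N(0,I+2N)$.

First, we reduce the problem to cumulants of $N$. Apply Lemma A.5 with $x=g_1g_2$. For $t\in\mathbb R^{d\times n}$,
$$
\mathcal K(t)=\frac{\mathbb E[xe^{\langle N,tt^\top\rangle}]}{\mathbb E[e^{\langle N,tt^\top\rangle}]} .
$$
Its constant term and odd parts vanish. Up to an ordering of indices, its part of degree $2m$ is represented by the tensor $A_m\otimes I_n^{\otimes m}/m!$, where
$$
A_m(e_1,\dots,e_{2m})=\operatorname{cum}(x,N_{e_1e_2},\dots,N_{e_{2m-1}e_{2m}}).
$$
Lemma A.3(2) gives
$$
\|[\mathcal K]_{2m}\|_H^2\le(4n)^m\|A_m\|_F^2. \tag{B.3}
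$$

Second, we condition on $g$. As $x$ is then constant, Lemma A.4 yields
$$
A_m=\sum_\pi\operatorname{cum}(x,\chi_B:B\in\pi),\qquad
\chi_B=\operatorname{cum}(N_{e_{2i-1}e_{2i}}:i\in B\mid g),
$$
where $\pi$ ranges over partitions of $\{1,\dots,m\}$. The columns of $Q$ are conditionally independent, so
$$
\chi_B=c_B\sum_{j=1}^r\prod_{i\in B}W_{e_{2i-1}j}W_{e_{2i}j},\qquad
c_B=\operatorname{cum}\big(\mathbf 1\{e_{2i-1}\ne e_{2i}\}s_{e_{2i-1}}s_{e_{2i}}:i\in B\big).
$$
Here the $s_e$ are independent uniform signs, and $|c_B|\le|B|^{2|B|}$. We have $c_B=0$ if $|B|=1$. By flipping a sign, we also have $c_B=0$ if some edge occurs an odd number of times among the $2|B|$ positions of $B$.

Every contributing tuple is therefore constant on the pairs of some pairing of positions within blocks. There are at most $(2m)^m$ such pairings. Fix one, and denote the edges on its pairs by $f_1,\dots,f_m$, indexed so that block $B$ owns $(f_i)_{i\in B}$.

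Let $p_j^+$ and $p_j^-$ be the sums of $\theta^j$ over the within-community and between-community columns of $W(g)$. These do not depend on $g$, and
$$
p_j^\pm\le C^jr\quad(j\ge2),\qquad |p_j^+-p_j^-|\le C^j\quad(2\le j<k). \tag{B.4}
$$
The second bound holds because only the fewer than $R$ completing columns contribute. Expanding $\mathbf 1\{g_e=\pm1\}=(1\pm g_e)/2$ gives
$$
\chi_B=c_Bd^{-|B|}\sum_{J_B\subset B}\big\{p_{|B|}^++(-1)^{|J_B|}p_{|B|}^-\big\}\prod_{i\in J_B}g_{f_i}.
$$

Third, we count the nonzero terms. Fix the sets $J_B$, and let $J$ be their union. The cumulant of $x$ and the products $\prod_{i\in J_B}g_{f_i}$ is at most $(m+1)^{2m+2}$ in absolute value. It vanishes if some $J_B$ is empty. By flipping one node, it also vanishes unless $x\prod_{i\in J}g_{f_i}$ is identically one. The number of $f\in\mathcal E^m$ with this last property is
$$
d^m\,\mathbb E\Big[x\Big(d^{-1}\sum_eg_e\Big)^{|J|}\Big]\le d^m(Cm/v)^{|J|}.
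$$
The inequality follows from $2\sum_eg_e=(\sum_ug_u)^2-v$ and Khintchine's inequality.

There are at most $m^m(2m)^m2^m$ choices of partition, pairing and sets $J_B$. The triangle inequality gives
$$
n^m\|A_m\|_F^2\le(Cm)^{Cm}\max_{\pi,(J_B)}\prod_{B\in\pi}\Big(\frac nd\Big)^{|B|}
\frac{\{p_{|B|}^++(-1)^{|J_B|}p_{|B|}^-\}^2}{v^{|J_B|}},
$$
where every $|B|\ge2$ and every $J_B\ne\emptyset$.

Consider the last fraction for a block of size $j$, and use (B.4).

- If $|J_B|\ge2$, it is at most $C^jr^2/v^2\le C^j$.
- If $|J_B|=1$ and $j<k$, it is at most $C^j$.
- If $|J_B|=1$ and $j\ge k$, it is at most $C^jr^2/v\le C^j(d/n_{\rm alg})^j$.

In all cases the block contributes at most $(Cn/n_{\rm alg})^j$. By (B.3),
$$
\sum_{p\le D}\|[\mathcal K]_p\|_H^2\le\sum_{1\le m\le D/2}\lambda^m,\qquad\lambda=CD^Cn/n_{\rm alg}.
$$
If $\lambda\le1/2$, Lemma A.5 bounds the mean squared error below by $1-2\lambda$. If $\lambda>1/2$, that bound is trivial. ∎

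### B.6 Proofs of supporting lemmas

**Proof of Lemma 3.1.** For $k=2$, take $\Theta_+=\{(1+\kappa)/2\}$ and $\Theta_-=\emptyset$. Let $k\ge3$. For positive points $\theta_1<\dots<\theta_{k-1}$, put $\lambda_i=\prod_{l\ne i}\theta_l/(\theta_l-\theta_i)$, which has sign $(-1)^{i-1}$. Lagrange interpolation gives
$$
p(0)=\sum_i\lambda_ip(\theta_i)\qquad\text{whenever }\deg p\le k-2. \tag{B.5}
$$
Take the $\theta_i$ to be the extremal points on $[1,\kappa]$ of $T_{k-2}\{(\kappa+1-2x)/(\kappa-1)\}$, whose values there are $(-1)^{i-1}$. Then (B.5) gives $\sum_i|\lambda_i|=1/\varepsilon_{k-1}$ and $\sum_i\lambda_i=1$. The ratio of the total positive weight to the total negative weight is therefore $\beta_{k-1}>\beta$.

By continuity, this strict inequality persists for nearby rational points in $(1,\kappa)$. The $\lambda_i$ are then rational. Choose an integer $m\ge1$ such that all $m|\lambda_i|/\theta_i$ are integers. Put that many copies of $\theta_i$ into $\Theta_+$ or $\Theta_-$, according to the sign of $\lambda_i$. The ratio of the two sums exceeds $\beta$. For $2\le j<k$, the $j$th power sums differ by $m\sum_i\lambda_i\theta_i^{j-1}$, which is zero by (B.5). ∎

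**Proof of Lemma B.1.** Both $gg^\top$ and $Z$ belong to $\mathcal Z$, so $|\sum_e(g_e-Z_e)|\le v^{3/2}/2$. Also $g_e-Z_e=g_e(1-g_eZ_e)$ and $1-g_eZ_e\ge0$. Hence
$$
\sum_ey_e(g_e-Z_e)\ge\eta a\sum_e(1-g_eZ_e)-av^{3/2}/2 .
$$
If $\operatorname{sign}(Z_e)\ne g_e$, then $1-g_eZ_e\ge1$. Averaging over the sampled node, the expected loss is at most $2v^{-2}\sum_e(1-g_eZ_e)$. Part 1 follows from $ad\ge r$.

For part 2, approximate optimality and Lemma A.2 give $\sum_ey_e(g_e-\hat Z_e)\le4\|\hat y-y\|_\square+1/v$. Now apply part 1. ∎

**Proof of Lemma B.2.** The matrix $\mathbb EQ^\top Q$ is diagonal, with the squared column norms as entries. For a unit vector $y$, the quantity $\|Qy\|^2$ is a sum of $d$ independent terms, each of subexponential norm $O(1/d)$. Bernstein's inequality and a $1/4$-net give, for $0<t\le1$,
$$
\mathbb P(\|Q^\top Q-\mathbb EQ^\top Q\|>t)\le2\cdot9^re^{-cdt^2}.
$$
This is $o(1)$ for fixed $t$, which proves Assumption 3.1.

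For $e\ne e'$, the entry $L_{ee'}$ is a Rademacher sum of variance at most $16\kappa^2r/d^2$. Thus $\mathbb E\sum_{e\ne e'}L_{ee'}^4\le768\kappa^4r^2/d^2$. The sign vectors $(s_{ej}s_{e'j})_j$ are pairwise independent over unordered pairs $\{e,e'\}$, so this sum has variance $O(r^4/d^6)$. The diagonal terms contribute at most $d(4\kappa r/d)^4\le768\kappa^4r^2/d^2$, because $r^2\le3d$. Chebyshev's inequality and $\mu\ge2000\kappa^4$ give Assumption 3.3. ∎

**Proof of Lemma B.3.** Divide by $\sigma$, so that every edge has variance one and $W_{ej}^2\le K/d$, where $K=4\kappa/\sigma^2$. For a column $w$ and a matrix $t$ with rows $t_e\in\mathbb R^n$, define
$$
\phi_w(t)=\mathbb E\exp\sum_e\Big\{s_ew_e\langle t_e,z\rangle-\tfrac12w_e^2\|t_e\|^2\Big\},
$$
where $z$ has the bounded score law. Writing $\alpha_e$ for row $e$ of a multi-index $\alpha$,
$$
\phi_w(t)=\sum_\alpha c_\alpha\prod_ew_e^{|\alpha_e|}\,\frac{t^\alpha}{\alpha!},\qquad
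c_\alpha=\mathbf 1\{\text{every }|\alpha_e|\text{ is even}\}\,\mathbb E\prod_eH_{\alpha_e}(z).
$$
Only even degrees occur. Moreover $[\phi_w]_2=0$, because $\mathbb Ezz^\top=I_n$.

First, we bound the coefficients. Let $\lambda=1/(8\sqrt{nd})$, and let $z'$ be an independent copy of $z$. Apply the even part of Mehler's formula to each row and discard the nonpositive exponent. This gives
$$
\sum_\alpha\lambda^{|\alpha|}\frac{c_\alpha^2}{\alpha!}
\le(1-\lambda^2)^{-nd/2}\,\mathbb E\cosh^d\Big(\frac{\lambda\langle z,z'\rangle}{1-\lambda^2}\Big)
\le e^{1/64}\,\mathbb E\exp\frac{\langle z,z'\rangle^2}{64n}.
$$
By rotation invariance, $\langle z,z'\rangle^2$ is stochastically bounded by $4n^2U_1^2$, with $U$ uniform on the unit sphere. The even moments of $\sqrt nU_1$ are at most those of a standard Gaussian. The right side is therefore at most $e^{1/64}(7/8)^{-1/2}<2$. The term $\alpha=0$ equals one. With $\omega=8K\sqrt{n/d}$, it follows that
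$$
\|[\phi_w]_{2m}\|_H^2\le(K/d)^{2m}\sum_{|\alpha|=2m}\frac{c_\alpha^2}{\alpha!}\le\omega^{2m}. \tag{B.6}
$$

Second, we remove the common columns. Their contribution to $X$ is independent of the rest and has the same law under both designs. So it suffices to bound the distance between the laws of the remainders. Let $\nu_e=1-\sum_{j\text{ common}}W_{ej}^2\ge1/2$. Under $W$, the remainder $X^\circ$ satisfies
$$
\mathbb E\exp\Big\{\langle t,X^\circ\rangle-\tfrac12\sum_e\nu_e\|t_e\|^2\Big\}=\Phi(t):=\prod_{w\text{ deleted from }W}\phi_w(t).
$$
The same holds under $W'$, with the same $\nu_e$ and the corresponding product $\Phi'$.

After row $e$ is divided by $\sqrt{\nu_e}$, each remainder is a mixture of product Gaussians with bounded means and variances in $[1/2,1]$. Its density with respect to the standard Gaussian is thus square integrable. The rescaling multiplies coefficients of degree $2m$ by at most $2^m$. Lemma A.3(1) and Cauchy–Schwarz give
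$$
\mathrm{TV}(\tilde P_W,\tilde P_{W'})\le\tfrac12\sum_{m\ge2}2^m\|[\Phi-\Phi']_{2m}\|_H. \tag{B.7}
$$

Each product has at most $2R$ factors, and there are at most $(2R)^m$ ways to distribute $m$ among them. By Lemma A.3(2) and (B.6), both $[\Phi]_{2m}$ and $[\Phi']_{2m}$ have norm at most $(4R^2\omega)^m$. Choose $c$ so that $8R^2\omega\le1/2$. Then (B.7) is $O(\omega^2)$, which proves part 1.

For part 2, write formally $\log\phi_w=\sum_{m\ge2}\psi_m$, with $\psi_m$ homogeneous of degree $2m$. Since $\phi_{\sqrt\theta w}(t)=\phi_w(\sqrt\theta t)$,
$$
\log\Phi-\log\Phi'=\sum_{m\ge2}\Big(\sum_{\theta\in\Theta_+}\theta^m-\sum_{\theta\in\Theta_-}\theta^m\Big)\psi_m .
$$
By Lemma 3.1, $\Phi$ and $\Phi'$ agree below degree $2k$. The sum in (B.7) starts at $m=k$ and is $O(\omega^k)$.

For part 3, let $w,w'$ be the deleted columns. Their coefficients differ only if $\alpha$ has a nonzero row among the $v-1$ specified edges. At degree $2m$, the difference is then at most $(K/d)^m|c_\alpha|$. If $c_\alpha\ne0$, then $\alpha$ has at most $m$ nonzero rows. The weights $c_\alpha^2/\alpha!$ are invariant under permutations of the rows. The relevant multi-indices therefore carry at most a fraction $m(v-1)/d=2m/v$ of the sum in (B.6). Hence
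$$
\|[\phi_w-\phi_{w'}]_{2m}\|_H\le\sqrt{2m/v}\,\omega^m,
$$
and (B.7) is $O(\omega^2/\sqrt v)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Condition on $g$, and rescale as in the proof of Lemma B.3. We have $N\succeq-I/2$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The mutual information therefore satisfies
$$
I(Q;X)\le n\,\mathbb E\,\mathrm{KL}\{N(0,I+N)\,\|\,N(0,I)\}\le\tfrac n2\mathbb E\|N\|_F^2\le\tfrac12K^2nr .
$$

Fix $U$ with $r$ orthonormal columns. Put $\lambda=d/(4K)$, and let $G\sim N(0,I_r)$ be independent of $Q$. Averaging first over the signs in column $j$,
$$
\mathbb Ee^{\lambda\|U^\top Q_{\cdot j}\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle UG,Q_{\cdot j}\rangle}\le\mathbb Ee^{\|G\|^2/4}=2^{r/2}.
$$
The columns are independent. The Donsker–Varadhan inequality, applied to the joint law of $(Q,X)$ and the product of its marginals, gives
$$
\lambda\,\mathbb E\|\hat U^\top Q\|_F^2\le I(Q;X)+\tfrac12r^2\log2\lesssim r(n+r).
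$$
Averaging over $g$ completes the proof. ∎

### C.2 Proof of Theorem 4.2

Let $M=XX^\top/n$, and run Steps 2 and 3 of Algorithm 1 on $\hat y_e=M_{ee}-\operatorname{tr}(M)/d$. Its mean $y_e=S_e-\operatorname{tr}(L)/d$ separates $g$. For $f\in[-1,1]^{\mathcal E}$ with average $\bar f$,
$$
\langle f,\hat y-y\rangle=\langle M-\mathbb EM,\operatorname{diag}(f_e-\bar f)\rangle ,
$$
and the diagonal matrix has Frobenius norm at most $\sqrt d$. For $C_\delta\ge3$ we have $n\ge v$, so Lemma A.1 gives $\mathbb E\|\hat y-y\|_\square\lesssim\sqrt{vd/n}$. By Lemma B.1, the risk is $\lesssim C_\delta^{-1/2}+v^{-1/2}$, which is at most $\delta$ for large $C_\delta$. ∎
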